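# Differentially Private Graph Spectra: A Cube Law for Privacy Amplification by Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how private the eigenvalues of a noisy adjacency matrix are. Adding Gaussian noise of standard deviation $\sigma$ to every vertex pair gives Gaussian edge-privacy parameter $1/\sigma$. We show that publishing only the $n$ eigenvalues of the noisy matrix, with no further noise, cubes this parameter. For $1\ll\sigma\le\sqrt{2n/3}$, its worst-case value over all graphs is $(1+o(1))(2/3)^{3/2}\sigma^{-3}$, once events of superpolynomially small probability are disregarded. For graphs of maximum degree $d$, we determine the order at all noise levels $\sigma\sqrt n\gg\sqrt d$ away from one threshold, and the leading constant below that threshold. At the threshold, $\sigma\sqrt n=d$, the parameter drops by a factor of order $\sqrt n$. Parallel results hold for node privacy, where noise of order $n^{1/4}$ replaces the usual $n^{1/2}$. The proofs identify divided differences of the spectral score with signed cycle counts, and need no assumption on rank, eigengap or coherence. We apply the results to private estimation of the number of communities.

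## 1 Introduction

The eigenvalues of a network describe its density, its expansion and the number of its communities. They are computed from relationships that the participants may wish to keep secret. Differential privacy (DP) (Dwork et al., 2006) limits what a release reveals about one relationship (edge DP), or about all relationships of one participant (node DP).

A simple way to obtain such a guarantee is to perturb every entry of the adjacency matrix $\mathbf A$. Koskela, Seif, Poor and Goldsmith (2025) propose to strengthen the guarantee by releasing $\mathbf P\widetilde{\mathbf A}\mathbf P^\top$, where $\widetilde{\mathbf A}$ is the perturbed matrix and $\mathbf P$ is a random permutation. This preserves the eigenvalues, which they use to estimate the number of communities.

Every orthogonal conjugation preserves the eigenvalues, and a uniformly random one erases everything else. This suggests a question: **how much privacy is gained when the perturbed matrix is rotated instead of shuffled, so that only its spectrum survives?** We answer it for Gaussian perturbations. The larger group matters, because permutations give no worst-case amplification at a fixed noise level. In particular, Theorem 4.1 of Koskela et al. does not hold as stated (Section 5.1), and we do not use it.

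**Related Work.** Gaussian matrix perturbation is the Analyze Gauss mechanism of Dwork et al. (2014). Mangoubi and Vishnoi (2022) refined its utility analysis. In these works the noisy eigenvalues inherit the privacy of the noisy matrix by post-processing. To our knowledge, no better guarantee for them was known. Amplification by shuffling (Feldman et al., 2021) applies to a uniformly permuted list of reports, which a relabeled graph is not.

Other work designs different mechanisms. Hawkins et al. (2022) add noise to exact graph eigenvalues. Hardt and Roth (2013) and d'Orsi and Novikov (2025) exploit the low sensitivity of eigenvectors with small entries, an effect that also appears here. Fan et al. (2026) use degree bounds to release noisy powers of $\mathbf A$. Yun and Dudeja (2025) find the exact asymptotic Gaussian privacy parameter of the exponential mechanism for PCA on a given dataset.

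The closest probabilistic results concern low-rank signals in noise. A strong signal creates an outlying eigenvalue (Baik et al., 2005; Capitaine et al., 2009), while eigenvalue tests cannot reliably detect a weak one (Onatski et al., 2013; Montanari et al., 2015). Banerjee and Ma (2018) analyze the weak regime with signed cycles. Chen and Li (2026) deduce closeness of spectral laws from low-degree indistinguishability. These detection results compare a signal with pure noise. Privacy requires comparing two neighboring matrices of arbitrary rank, each of which may have many outliers.

**Our Contributions.**

1. **A cube law with its exact constant.** On graphs of maximum degree $d$, the spectrum has edge-privacy parameter $O(d/(n\sigma^3)+1/(n\sigma^2))$. At fixed $\sigma$, this tends to zero whenever $d=o(n)$. We find the sharp constant in the cubic term and graphs that attain it.

2. **A privacy phase transition and node privacy.** The parameter falls by a factor of order $\sqrt n$ as $\sigma\sqrt n$ crosses $d$. For node privacy we obtain the rate $d/(\sqrt n\sigma^2)$, its sharp constant, and the same transition.

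3. **A framework for noisy spectra of arbitrary rank.** An exact identity reduces the sensitivity of every spectral event to its correlations with signed cycles. It handles the bulk and the outliers together.

4. **Gap detection.** The same analysis reduces the noise needed to estimate the number of communities from a perturbed matrix.

Table 1 collects the rates. All proofs are in the Appendix.

## 2 Problem Statement & Preliminaries

Graphs are simple, have vertex set $[n]$, and have maximum degree at most $d$, where $1\le d\le n-1$. The choice $d=n-1$ allows all graphs.

The noise $\mathbf W$ is drawn from the Gaussian orthogonal ensemble (GOE). It is symmetric, with independent entries $W_{kl}\sim\mathcal N(0,1)$ for $k<l$ and $W_{kk}\sim\mathcal N(0,2)$. Its law is invariant under orthogonal conjugation. We write

$$\tau=\sigma\sqrt n,\qquad g(b)=(1-b^{-2})_+,\qquad \mathcal I(\pi)=\varphi(\Phi^{-1}(\pi)),$$

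where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

**Definition 1 (Neighbors).** Two graphs are *edge neighbors* if they differ in one edge. They are *node neighbors* if one is obtained from the other by deleting all edges at one vertex.

We measure privacy on the Gaussian scale of Dong et al. (2022), with extreme tails removed.

**Definition 2 (Gaussian privacy parameter).** Let $\beta=\exp(-n^{1/200})$. Let $\Psi(\pi)$ be $\Phi^{-1}$ evaluated at the point of $[\beta,1-\beta]$ nearest to $\pi$. For a mechanism $\mathcal M$, set

$$\mu=\sup_{\mathbf A\sim\mathbf A'}\ \sup_{\mathcal S}\ \bigl|\Psi(\Pr[\mathcal M(\mathbf A)\in\mathcal S])-\Psi(\Pr[\mathcal M(\mathbf A')\in\mathcal S])\bigr|.$$

We write $\mu_{\rm edge}$ or $\mu_{\rm node}$ according to the neighbor relation.

For every $\delta\in(0,1)$, the standard inequality $\Phi(z+\mu)\le e^\varepsilon\Phi(z)+\Phi(\mu/2-\varepsilon/\mu)$ shows that the mechanism is

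$$\bigl(\varepsilon,\ \delta+(1+e^\varepsilon)\beta\bigr)\text{-DP},\qquad \varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}. \tag{1}$$

Thus $\beta$ is asymptotically negligible when $\varepsilon$ is bounded and $\delta$ is inverse polynomial.

## 3 General Framework: Information in a Noisy Spectrum

**Interpolation.** Join two symmetric matrices by the path $\mathbf A_t=\mathbf A_0+t\mathbf D$. Fix a measurable set of spectra. Let $f$ indicate that the spectrum of $\mathbf A_t+\sigma\mathbf W$ lies in this set, and put $\pi(t)=\mathbb Ef$.

**Lemma 3.1 (Interpolation).** *Let $(\lambda_k,\mathbf u_k)$ be orthonormal eigenpairs of $\mathbf A_t$, and let $h_k=\mathbf u_k^\top\mathbf D\mathbf u_k$. Then*

$$\pi'(t)=\frac1{2\sigma}\sum_kh_k\,s(k),\qquad s(k)=\mathbb E[f\,\mathbf u_k^\top\mathbf W\mathbf u_k].$$

*If $M\ge0$ and $|\pi'(t)|\le M(t)\mathcal I(\pi(t))$ whenever $\pi(t)\in[\beta,1-\beta]$, then $|\Psi(\pi(1))-\Psi(\pi(0))|\le\int_0^1M(t)\,dt$.*

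For the rest of this section, fix $t$, pass to the eigenbasis, and divide by $\sigma$. The noisy matrix becomes

$$\mathbf Y=\operatorname{diag}(a_1,\dots,a_n)+\mathbf W,\qquad a_k=\sqrt n\,b_k,\qquad b_k=\lambda_k/\tau.$$

**Signed cycles.** For tuples of distinct indices, define

$$X(l_1)=W_{l_1l_1},\qquad X(l_1,l_2)=W_{l_1l_2}^2-1,\qquad X(l_1,\dots,l_j)=W_{l_1l_2}W_{l_2l_3}\cdots W_{l_jl_1}\quad(j\ge3).$$

Put $s(\mathbf l)=\mathbb E[fX(\mathbf l)]$, which extends the notation $s(k)$. Let $I^{(j)}$ denote the set of $j$-tuples of distinct elements of $I$.

The next lemma says that these correlations are divided differences of one another. It is a probabilistic counterpart of the Daleckii–Krein formulas for derivatives of matrix functions (see Bhatia, 1997).

**Lemma 3.2 (Cycle expansion).** *For every $k$ and every $\mathbf l\in[n]^{(J)}$,*

$$s(k)=\sum_{j=1}^J s(l_1,\dots,l_j)\prod_{r<j}(a_k-a_{l_r})\;+\;s(k,\mathbf l)\prod_{r\le J}(a_k-a_{l_r}). \tag{2}$$

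*The last term is read as zero if $k$ occurs in $\mathbf l$.*

We are free to average (2) over $\mathbf l$. This produces sums of many cycles, which behave like Gaussian variables.

**Lemma 3.3 (Correlation with cycle sums).** *Let $n$ be large and $\pi=\mathbb Ef\in[\beta,1-\beta]$.*

*(a) For $j\le n^{1/100}$ and any real coefficients $c(\mathbf l)$, with an absolute constant $C$,*

$$\Bigl|\sum_{\mathbf l\in[n]^{(j)}}c(\mathbf l)s(\mathbf l)\Bigr|\le C\sqrt j\;n^{j/2}\max|c|\;\mathcal I(\pi).$$

*(b) Fix $J$. Let $|I|=m\ge n/2$ and $k\notin I$. Put $P_0=W_{kk}$ and $P_j=m^{-j/2}\sum_{\mathbf l\in I^{(j)}}X(k,\mathbf l)$. Then, uniformly in $f$, $I$ and $k$,*

$$\sum_{j=0}^J\bigl(\mathbb E[fP_j]\bigr)^2\le(2+o(1))\,\mathcal I(\pi)^2.$$

Together, the two lemmas give our main estimate.

**Lemma 3.4 (Bulk and outliers).** *Fix $\gamma\in(0,1/10]$ and let $n\ge n_0(\gamma)$. Suppose that $\frac1n\sum_kb_k^2\le\eta^2$, where $0<\eta\le\gamma^{3/2}$, and that $\pi\in[\beta,1-\beta]$. Define the bulk $B=\{k:|b_k|\le1-3\gamma\}$.*

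*(a) For all real $h_k$,*

$$\Bigl|\sum_{k\in B}h_ks(k)\Bigr|\le\frac{C_\gamma\,\mathcal I(\pi)}{\sqrt n}\Bigl(\Bigl|\sum_{k\in B}h_k\Bigr|+\Bigl|\sum_{k\in B}h_kb_k\Bigr|+\sum_{k\in B}|h_k|(b_k^2+\eta^2)\Bigr).$$

*(b) For $k\notin B$, we have $|s(k)|\le\sqrt{2g(b_k)+C\gamma}\;\mathcal I(\pi)$, with an absolute constant $C$.*

Part (b) is attained by thresholding an isolated outlier.

**Lemma 3.5 (An isolated outlier).** *Suppose that $b_1\to b\in(1,\infty)$ and $\max_{k\ge2}|b_k|\to0$. For any thresholds $z_n$, the indicator $f=\mathbf 1\{\lambda_{\max}(\mathbf Y)>z_n\}$ satisfies*

$$s(1)=\sqrt{2g(b)}\,\mathcal I(\pi)+o(1).$$

## 4 Matrix Rotation Mechanism

**Definition 3 (Matrix rotation).** Draw a Haar-distributed orthogonal matrix $\mathbf O$ independently of $\mathbf W$, and release

$$\mathcal M(\mathbf A)=\mathbf O(\mathbf A+\sigma\mathbf W)\mathbf O^\top.$$

The output determines the spectrum of $\mathbf A+\sigma\mathbf W$, and it can be simulated from that spectrum. The two releases therefore have the same privacy parameters. From now on, $\mu_{\rm edge}$ and $\mu_{\rm node}$ refer to this mechanism.

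**Theorem 4.1 (Amplification by rotation).** *There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$, all $d$ and all $\sigma>0$,*

$$\mu_{\rm edge}\le C\Bigl(\frac{d}{n\sigma^3}+\frac1{n\sigma^2}\Bigr),\qquad \mu_{\rm node}\le\frac{Cd}{\sqrt n\,\sigma^2}.$$

The exponent three has a simple explanation. An eigenvalue $\lambda$ of $\mathbf A$ stands out from the noise only if $|\lambda|>\tau$. The entries of its eigenvector are then at most $\sqrt d/\tau$ in absolute value. To first order, one edge moves it by at most $2d/\tau^2$, while it fluctuates on the scale $\sigma$. The ratio is of order $d/(n\sigma^3)$.

The difficulty is to rule out further information in the joint law of all $n$ eigenvalues, most of which fluctuate far less than $\sigma$. Lemma 3.4 does this, and it is precise enough to give the constant. For $\alpha\in[0,1)$, define

$$\kappa_{\rm edge}(\alpha)=\max_{\alpha^2\le y\le1}y\sqrt{2(1-y)},\qquad \kappa_{\rm node}(\alpha)=\max_{\alpha^2\le y\le1}\sqrt{y(1-y)/2}.$$

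Thus $\kappa_{\rm edge}=(2/3)^{3/2}$ when $\alpha^2\le2/3$, and $\kappa_{\rm node}=1/\sqrt8$ when $\alpha^2\le1/2$.

**Theorem 4.2 (Sharp constants and phase transition).** *Let $n\to\infty$, with $d$ and $\sigma$ depending on $n$. Suppose that $\tau^2/d\to\infty$ and $\tau/d\to\alpha\in[0,\infty]$.*

*(i) If $\alpha<1$, then*

$$\mu_{\rm edge}\le(1+o(1))\,\kappa_{\rm edge}(\alpha)\,\frac d{n\sigma^3},\qquad \mu_{\rm node}\le(1+o(1))\,\kappa_{\rm node}(\alpha)\,\frac d{\sqrt n\,\sigma^2}.$$

*Each bound is an asymptotic equality whenever its right-hand side stays bounded.*

*(ii) If $\alpha>1$, then, with constants depending only on $\alpha$,*

$$\mu_{\rm edge}=\Theta\Bigl(\frac1{n\sigma^2}\Bigr),\qquad \mu_{\rm node}=\Theta\Bigl(\frac d{n\sigma^2}\Bigr).$$

For example, take $d=n-1$. Then $\mu_{\rm edge}\sim(2/3)^{3/2}\sigma^{-3}$ throughout $1\ll\sigma\le\sqrt{2n/3}$. The parameter is of order $n^{-3/2}$ at $\sigma=0.99\sqrt n$, and of order $n^{-2}$ at $\sigma=1.01\sqrt n$. A fixed node-privacy parameter $\mu$ is attained at $\sigma\sim(n/8)^{1/4}\mu^{-1/2}$.

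The lower bounds in (i) use only the largest eigenvalue. In that regime, publishing the other $n-1$ eigenvalues therefore has no leading-order worst-case cost. The lower bounds in (ii) use only the sum of the squared eigenvalues.

## 5 Baseline Mechanisms

### 5.1 Matrix Shuffling

The mechanism of Koskela et al. (2025) flips each vertex pair with probability $1/(e^{\varepsilon_0}+1)$ and then randomly relabels the vertices. For fixed $\varepsilon_0$, their Theorem 4.1 asserts $\varepsilon=O(\sqrt{\log(1/\delta)/n})$. This is contradicted by re-identification through degrees, a familiar attack on anonymized graphs (Hay et al., 2008).

**Proposition 5.1.** *Fix $\varepsilon_0>0$. If matrix shuffling is $(\varepsilon_n,\delta_n)$-edge DP on all $n$-vertex graphs and $\delta_n\to0$, then $\liminf\varepsilon_n\ge\varepsilon_0$.*

Their argument discards the entries outside one row and column, because those entries have the same law under both inputs. However, those entries carry information about the permutation, and so they help to locate the edge within the retained column.

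### 5.2 Analyze Gauss and Output Perturbation

Releasing $\mathbf A+\sigma\mathbf W$ itself has Gaussian DP parameter $1/\sigma$ for edges and $\sqrt d/\sigma$ for nodes (Dong et al., 2022). Some versions of Analyze Gauss use diagonal variance $\sigma^2$. Adding independent diagonal noise, which is post-processing, converts their output to our normalization.

A curator who holds $\mathbf A$ could instead add $\mathcal N(0,2/\mu^2)$ noise to each exact eigenvalue. By the Hoffman–Wielandt inequality this has edge parameter at most $\mu$, and it is usually more accurate. Rotation serves the setting of the shuffle model, where each report is perturbed before collection. The aggregator then sees data with parameter $1/\sigma$, and the public sees a release with the smaller parameter of Theorem 4.1.

### 5.3 Comparison

**Table 1.** Gaussian privacy parameters for maximum degree $d$, assuming $\tau=\sigma\sqrt n\gg\sqrt d$. The middle column is asymptotically exact when its entries stay bounded.

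| | Noisy matrix | Spectrum, $\tau\le d/\sqrt2$ | Spectrum, $\tau\ge(1+\Omega(1))d$ |
|---|---|---|---|
| Edge | $\dfrac1\sigma$ | $\Bigl(\dfrac23\Bigr)^{3/2}\dfrac d{n\sigma^3}$ | $\Theta\Bigl(\dfrac1{n\sigma^2}\Bigr)$ |
| Node | $\dfrac{\sqrt d}\sigma$ | $\dfrac d{\sqrt{8n}\,\sigma^2}$ | $\Theta\Bigl(\dfrac d{n\sigma^2}\Bigr)$ |

## 6 Private Spectral Gap Detection

Let $\mathbf H=\mathbf I-\frac1n\mathbf 1\mathbf 1^\top$. Koskela et al. estimate the number of communities from the largest gap among the top $r$ eigenvalues of the debiased noisy matrix, projected by $\mathbf H$. With Gaussian reports, their rule has the following guarantee.

**Theorem 6.1.** *Let $n\ge n_0$, $0<\varepsilon\le1$ and $8\beta\le\delta\le1/2$. For a sufficiently large absolute constant $C$, put*

$$\mu_0=\frac{\varepsilon}{\sqrt{8\log(2/\delta)}},\qquad \tau=C\Bigl(n^{1/6}(d/\mu_0)^{1/3}+\mu_0^{-1/2}\Bigr),$$

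*and suppose that $\tau\le n$. With $\sigma=\tau/\sqrt n$, the spectrum of $\mathbf H(\mathbf A+\sigma\mathbf W)\mathbf H$ is $(\varepsilon,\delta)$-edge DP on graphs of maximum degree at most $d$.*

*Suppose also that one gap among the top $r$ eigenvalues of $\mathbf{HAH}$ exceeds all the others by more than $12\tau$. Then the rule selects that gap with probability at least $1-2e^{-n/4}$.*

Calibrating the same reports by post-processing would require $\tau=\sqrt n/\mu_0$.

## 7 Conclusion and Future Work

Keeping only the spectrum of a Gaussian-perturbed graph cubes its worst-case edge-privacy parameter. The leakage is governed by the outlying eigenvalues, and it drops sharply once the noise is large enough that no admissible graph has any.

The results have limitations. We have not optimized $n_0$ or the exponent in $\beta$, so the theorems do not give numerical calibrations for moderate $n$. We have not determined the constant when $\alpha>1$ or $\tau=O(\sqrt d)$, nor the behavior at $\alpha=1$. The proofs also depend on orthogonal invariance. We leave open whether the exact spectrum under randomized response enjoys any comparable amplification.

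# Appendix

The constants $c$ and $C$ are absolute, $C_\gamma$ depends only on $\gamma$, and all may change from line to line. We write $(m)_j=m(m-1)\cdots(m-j+1)$.

## A Proof of Lemma 3.1

The density of $\mathbf A_t+\sigma\mathbf W$ at $\mathbf Z$ is proportional to $\exp(-\operatorname{tr}(\mathbf Z-\mathbf A_t)^2/4\sigma^2)$. Differentiating it gives

$$\pi'(t)=\frac1{2\sigma}\mathbb E[f\operatorname{tr}(\mathbf D\mathbf W)].$$

Work in the eigenbasis of $\mathbf A_t$. Reversing the sign of the $k$th basis vector preserves $\mathbf A_t$, the spectrum and the law of $\mathbf W$. It negates $W_{kl}$ for $l\ne k$. Hence $\mathbb E[fW_{kl}]=0$, and only the diagonal terms remain.

The second assertion follows by integration, since $(\Phi^{-1})'=1/\mathcal I$ and $\Psi$ is constant on each side of $[\beta,1-\beta]$. ∎

## B Proof of Lemma 3.2

Fix $k\ne l$ and let $\mathbf K=\mathbf e_k\mathbf e_l^\top-\mathbf e_l\mathbf e_k^\top$. Let $\partial$ denote differentiation at $\theta=0$ along $\mathbf Y\mapsto e^{\theta\mathbf K}\mathbf Ye^{-\theta\mathbf K}$. For $r\notin\{k,l\}$,

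$$\partial Y_{kr}=Y_{lr},\qquad \partial Y_{lr}=-Y_{kr},\qquad \partial Y_{kk}=-\partial Y_{ll}=2Y_{kl},\qquad \partial Y_{kl}=Y_{ll}-Y_{kk}.$$

The other entries are fixed. The log-density of $\mathbf Y$ is $\frac12\sum_ra_rY_{rr}-\frac14\operatorname{tr}\mathbf Y^2$ plus a constant, so its derivative is $(a_k-a_l)Y_{kl}$.

Both $f$ and Lebesgue measure are invariant under the rotation. For any polynomial $F$, changing variables in $\mathbb E[fF]$ and differentiating therefore gives

$$\mathbb E\bigl[f\,\bigl(\partial F+(a_k-a_l)Y_{kl}F\bigr)\bigr]=0.$$

No smoothness of $f$ is needed.

Taking $F=Y_{kl}$ gives $s(k)-s(l)=(a_k-a_l)s(k,l)$. Next take $F=Y_{kr_1}Y_{r_1r_2}\cdots Y_{r_jl}$, with all indices distinct. Then $\partial F=X(l,\mathbf r)-X(k,\mathbf r)$, including when $j=1$, and $Y_{kl}F=X(k,\mathbf r,l)$. Since $X$ is invariant under cyclic shifts,

$$s(k,\mathbf r)=s(\mathbf r,l)+(a_k-a_l)\,s(k,\mathbf r,l)$$

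for every, possibly empty, tuple $\mathbf r$ avoiding $k$ and $l$.

Apply this identity successively with $l=l_1,\dots,l_J$ to obtain (2). If $k=l_j$, stop after $j-1$ steps. The remainder is then the $j$th summand of (2), and all later summands contain the factor $a_k-a_{l_j}=0$. ∎

## C Proof of Lemma 3.3

We use a moment count in the style of Füredi and Komlós (1981), followed by an argument of the kind used for level-one inequalities (see O'Donnell, 2014). Let $T$ be one of

$$T_a=(2jn^j)^{-1/2}\sum_{\mathbf l\in[n]^{(j)}}c(\mathbf l)X(\mathbf l),\qquad T_b=\frac1{\sqrt2}\sum_{j=1}^J\theta_jP_j,$$

where $\max|c|\le1$ and $\sum_j\theta_j^2=1$. For $T_a$, set $I=[n]$, $m=n$ and $J=j$.

**Step 1: Moments.** We claim that, uniformly over even $p\le n^{1/100}$,

$$\mathbb ET^p\le(1+o(1))(p-1)!!, \tag{3}$$

and that every fixed moment of $T_b$ converges to that of $\mathcal N(0,1)$.

Expand $\mathbb ET^p$ over $p$-tuples of cycles. Call each position occupied by an index from $I$ a *slot*. The position of $k$ in $T_b$ is not a slot. A cycle with $j$ slots has coefficient at most $m^{-j/2}$ in absolute value. In total there are at most $R=Jp\le n^{1/50}$ slots.

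If a cycle contains $v\in I$, its factor involving row $v$ has one of the forms

$$W_{vv},\qquad W_{vw}^2-1,\qquad W_{vw}W_{vw'}\quad(w\ne w').$$

These polynomials are centered, and distinct ones are orthogonal. So in a nonzero term, no index of $I$ occurs in exactly one cycle. Moreover, an index that occurs in exactly two cycles has the same neighbors in both.

Call the two slots of such an index *light*, and call them partners. Call all other slots *heavy*. Consecutive light slots have consecutive partners. Consequently, the cycles with no heavy slot come in identical pairs, and each pair shares no index of $I$ with any other cycle.

Summed over its length and indices, one such pair has total absolute contribution at most $1$. This follows from

$$\mathbb E\Bigl(\sum_{\mathbf l\in[n]^{(j)}}X(\mathbf l)\Bigr)^2=2j\,(n)_j,\qquad \mathbb EP_j^2=2\,(m)_j/m^j.$$

Thus the terms with no heavy slot contribute at most $(p-1)!!$ for even $p$, and zero for odd $p$. For $T_b$ and fixed even $p$, they contribute $(1-o(1))(p-1)!!$. Indeed, requiring different pairs to be disjoint excludes only an $O(R^2/m)$ fraction of the index choices.

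Now consider the terms with exactly $q\ge1$ heavy slots. Call a cycle *irregular* if it contains a heavy slot. There are at most $q$ irregular cycles. We bound their contribution as follows.

- Their positions in the $p$-tuple and their lengths can be chosen in at most $qR^q\le(2R)^q$ ways.
- The heavy slots, and their partition according to equal indices, can be chosen in at most $R^{2q}$ ways.
- Their light slots form at most $2q$ runs of consecutive slots. The partners of a run are determined by the partner of its first slot and a direction. This gives at most $(2R)^{2q}$ choices.
- If they have $S$ slots, they use at most $(S-q)/2+q/3$ distinct indices from $I$. The number of index choices times the coefficients is therefore at most $m^{-q/6}$.
- An entry with no heavy endpoint occurs linearly in exactly two of them, and contributes $\mathbb EW_{vw}^2=1$. The remaining factors have total degree at most $2q$. By Wick's formula, their expectation is at most $(4q)^q\le(4R)^q$.

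The other cycles are paired as before, and contribute at most $(p-1)!!$. Hence all terms with a heavy slot contribute, in absolute value, at most

$$(p-1)!!\sum_{q\ge1}\bigl(32R^6m^{-1/6}\bigr)^q=o(1)\,(p-1)!!,$$

because $R^6\le n^{0.12}$. This proves both claims.

The claims also hold for $T_b'=\theta_0W_{kk}/\sqrt2+\sqrt{1-\theta_0^2}\,T_b$, for any $|\theta_0|\le1$. This follows from the binomial theorem, since $W_{kk}/\sqrt2$ is standard normal and independent of $T_b$.

**Step 2: Correlations.** Let $T$ be $T_a$ or $T_b'$. Since $T$ is centered, we may replace $f$ by $1-f$ and assume that $\pi\le1/2$.

Take $p=2\lceil\log(1/\pi)\rceil$. Then $p\le2n^{1/200}+2$, which is well within the range of (3). Hölder's inequality and the bound $(p-1)!!\le\sqrt2\,(p/e)^{p/2}$ give

$$|\mathbb E[fT]|\le\pi^{1-1/p}\,(\mathbb ET^p)^{1/p}\le2^{1/p}\,\pi\sqrt p. \tag{4}$$

As $\pi\to0$, we have $\mathcal I(\pi)\sim\pi\sqrt{2\log(1/\pi)}$. So the right-hand side of (4) is always at most $C\mathcal I(\pi)$, which proves (a).

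For (b), it suffices to prove $|\mathbb E[fT_b']|\le(1+o(1))\mathcal I(\pi)$ uniformly, and then to maximize over the coefficients. By passing to subsequences, we may assume that $\pi$ converges. If $\pi\to0$, the bound follows from (4).

Otherwise let $z=\Phi^{-1}(1-\pi)$, which stays bounded. By Step 1, $T_b'$ converges in law to $\mathcal N(0,1)$ and has bounded second moment. Therefore

$$\pm\mathbb E[fT_b']\le z\pi+\mathbb E(\pm T_b'-z)_+=\varphi(z)+o(1)=(1+o(1))\mathcal I(\pi).\qquad∎$$

## D Proof of Lemma 3.4

Let $I=\{l:|b_l|\le\eta/\sqrt\gamma\}$ and $m=|I|$. Markov's inequality gives $m\ge(1-\gamma)n$. Also $|b_l|\le\gamma$ for $l\in I$.

**Part (a).** Put $J=\lceil2\gamma^{-1}\log n\rceil$ and $\Lambda=\sum_{k\in B}|h_k|(b_k^2+\eta^2)$. Multiply (2) by $h_k$, sum over $k\in B$, and average over $\mathbf l\in I^{(J)}$. The $j$th summand becomes

$$\frac{n^{(j-1)/2}}{(m)_j}\sum_{\mathbf l\in I^{(j)}}c_j(\mathbf l)s(\mathbf l),\qquad c_j(\mathbf l)=\sum_{k\in B}h_k\prod_{r<j}(b_k-b_{l_r}).$$

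For large $n$ we have $(m)_j\ge m^j/2$. By Lemma 3.3(a), this summand has absolute value at most

$$C\sqrt j\;n^{-1/2}(1-\gamma)^{-j}\max|c_j|\;\mathcal I(\pi). \tag{5}$$

The first two coefficients satisfy

$$|c_1|=\Bigl|\sum_{k\in B}h_k\Bigr|,\qquad |c_2|\le\Bigl|\sum_{k\in B}h_kb_k\Bigr|+\Bigl|\sum_{k\in B}h_k\Bigr|.$$

For $j\ge3$, bound two factors of each product by $|b_k|+\eta/\sqrt\gamma$, and the others by $1-2\gamma$. This gives $|c_j|\le C_\gamma(1-2\gamma)^j\Lambda$. Since $(1-2\gamma)/(1-\gamma)\le1-\gamma$, the bounds (5) sum to at most the claimed expression.

The averaged remainder in (2) is a sum over tuples $(k,\mathbf l)\in[n]^{(J+1)}$. Its coefficients are at most $C_\gamma n^{J/2}(1-2\gamma)^J\Lambda/(m)_J$ in absolute value. Lemma 3.3(a) bounds it by

$$C_\gamma\sqrt{Jn}\,(1-\gamma)^J\Lambda\,\mathcal I(\pi)\le C_\gamma n^{-1/2}\Lambda\,\mathcal I(\pi).$$

**Part (b).** Now put $J=\lceil1/\gamma\rceil$, and let $k\notin B$. Then $k\notin I$. The differences $a_k-a_l$, for $l\in I$, all have the same sign and satisfy

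$$\sqrt n/2\le|a_k-a_l|\le\sqrt n\,(|b_k|+\gamma).$$

For each $j\le J$, solve the order-$j$ version of (2) for $s(k,\mathbf l)$. Sum over $\mathbf l\in I^{(j)}$ and multiply by $m^{-j/2}$. In the resulting identity, the coefficient of $s(l_1,\dots,l_i)$ has absolute value at most

$$m^{j/2-i}\,(2/\sqrt n)^{j-i+1}\le C_\gamma n^{-(i+1)/2}.$$

Lemma 3.3(a) therefore gives

$$\mathbb E[fP_j]=\omega_j\,s(k)+O_\gamma(n^{-1/2})\,\mathcal I(\pi),\qquad \omega_j=m^{-j/2}\sum_{\mathbf l\in I^{(j)}}\prod_{r\le j}(a_k-a_{l_r})^{-1},$$

with $\omega_0=1$. The terms of $\omega_j$ have a common sign. Hence

$$\omega_j^2\ge(1-o(1))\rho^j,\qquad \rho=\frac{1-\gamma}{(|b_k|+\gamma)^2}\ge b_k^{-2}-C\gamma.$$

Lemma 3.3(b) now yields

$$s(k)^2\sum_{j=0}^J\rho^j\le(2+o(1))\,\mathcal I(\pi)^2.$$

It remains to bound the reciprocal of the sum. If $\rho\ge1$, it is at most $1/(J+1)\le\gamma$. If $\rho<1$, it equals

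$$1-\rho+\frac{\rho^{J+1}}{\sum_{j\le J}\rho^j}\le1-\rho+\frac1{J+1}\le g(b_k)+C\gamma.\qquad∎$$

## E Proof of Lemma 3.5

We adapt the usual Schur-complement proof of the outlier central limit theorem (Capitaine et al., 2009). Write

$$\frac{\mathbf Y}{\sqrt n}=\begin{pmatrix}b_1+W_{11}/\sqrt n&\mathbf z^\top/\sqrt n\\ \mathbf z/\sqrt n&\mathbf N\end{pmatrix}.$$

Here $W_{11}$, $\mathbf z$ and $\mathbf N$ are independent, and $\mathbf z$ is standard normal. The matrix $\mathbf N$ differs from a normalized GOE matrix by $o(1)$ in operator norm. So, in probability, $\|\mathbf N\|_2\to2$ and its empirical spectral distribution tends to the semicircle law (Anderson et al., 2010).

Let $G(u)=\int(u-x)^{-1}\,d\nu_{\rm sc}(x)$ be the Stieltjes transform of that law. At $u_*=b+1/b>2$, it satisfies $G(u_*)=1/b$ and $-G'(u_*)=1/(b^2-1)$.

Let $\epsilon=(u_*-2)/3$. For $|u-u_*|\le\epsilon$, define

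$$\psi_u(x)=\frac1{u-\min(x,2+\epsilon)},\qquad F(u)=u-b_1-\frac{W_{11}}{\sqrt n}-\frac1n\mathbf z^\top\psi_u(\mathbf N)\mathbf z.$$

When $\|\mathbf N\|_2\le2+\epsilon$, a zero of $F$ equals $\lambda_{\max}(\mathbf Y)/\sqrt n$, by the Schur complement formula and interlacing.

The function $\mathbb EF(u)$ is continuous and increasing, and it converges to $u-b-G(u)$. It therefore has a zero $u_n\to u_*$. With $\boldsymbol\Gamma=\psi_{u_n}(\mathbf N)$,

$$-\sqrt n\,F(u_n)=W_{11}+\frac{\mathbf z^\top\boldsymbol\Gamma\mathbf z-\operatorname{tr}\boldsymbol\Gamma}{\sqrt n}+\frac{\operatorname{tr}\boldsymbol\Gamma-\mathbb E\operatorname{tr}\boldsymbol\Gamma}{\sqrt n}.$$

By the Hoffman–Wielandt inequality, $\operatorname{tr}\boldsymbol\Gamma$ is an $O(1)$-Lipschitz function of $\mathbf W$ in Frobenius norm. The Gaussian Poincaré inequality shows that the last term tends to zero in probability.

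Given $\mathbf N$, the middle term is a sum of independent centered $\chi_1^2$ variables with weights $O(n^{-1/2})$. Its variance is $\frac2n\operatorname{tr}\boldsymbol\Gamma^2\to2/(b^2-1)$. It therefore converges in law to $\xi\sim\mathcal N(0,2/(b^2-1))$, independent of $W_{11}$.

Finally, $F'\ge1$ and $\sup|F''|=O(\|\mathbf z\|^2/n)$. In probability,

$$F'(u_n)=1+\tfrac1n\mathbf z^\top\boldsymbol\Gamma^2\mathbf z\to1/g(b).$$

Taylor expansion at $u_n$ gives

$$\bigl(W_{11},\ \lambda_{\max}(\mathbf Y)-\sqrt n\,u_n\bigr)\Rightarrow\bigl(W_{11},\ g(b)(W_{11}+\xi)\bigr).$$

The limit is a centered Gaussian pair with correlation $\sqrt{g(b)}$, whose first coordinate has variance $2$. For such a pair, if $f$ indicates an upper tail of the second coordinate with probability $\pi$, then $\mathbb E[fW_{11}]=\sqrt{2g(b)}\,\mathcal I(\pi)$. The lemma follows by passing to subsequences on which $z_n-\sqrt n\,u_n$ converges in $[-\infty,\infty]$. ∎

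## F Proof of Theorem 4.1 and the Upper Bounds in Theorem 4.2

Interpolate from the smaller of two neighboring graphs to the larger, and set $\eta=\sqrt d/\tau$. The entries of $\mathbf A_t$ lie in $[0,1]$, and its row sums are at most $d$. Hence, for all $v$ and $k$,

$$\|\mathbf A_t\mathbf e_v\|^2\le d,\qquad \frac1n\sum_lb_l^2\le\eta^2,\qquad |b_k|\le d/\tau.$$

Assume for now that $\eta\le\gamma^{3/2}$ and $\pi(t)\in[\beta,1-\beta]$. Using Lemma 3.1, write $\pi'(t)/\mathcal I(\pi(t))=E_{\rm bulk}+E_{\rm out}$, according to whether $k\in B$.

**Edge neighbors.** For the edge $\{v,w\}$, we have $h_k=2u_k(v)u_k(w)$. Orthonormality and the Cauchy–Schwarz inequality give

$$\sum_kh_k=0,\qquad \sum_kh_kb_k=\frac{2t}\tau,\qquad \sum_k|h_k|\le2,\qquad \sum_k|h_k|b_k^2\le2\eta^2. \tag{6}$$

Outside $B$ we have $|b_k|\ge0.7$. So restricting the first two sums to $B$ changes them by at most $C\eta^2$. Lemma 3.4 now gives

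$$|E_{\rm bulk}|\le C_\gamma\Bigl(\frac d{\tau^3}+\frac1{\tau^2}\Bigr),\qquad |E_{\rm out}|\le\frac d{n\sigma^3}\max_{k\notin B}\frac{\sqrt{2g(b_k)+C\gamma}}{b_k^2}. \tag{7}$$

**Node neighbors.** Let $\mathbf x$ indicate the neighborhood of the affected vertex $v$. Then $\mathbf D=\mathbf e_v\mathbf x^\top+\mathbf x\mathbf e_v^\top$ and $\mathbf A_t\mathbf e_v=t\mathbf x$. It follows that

$$h_k=2u_k(v)\langle\mathbf x,\mathbf u_k\rangle,\qquad h_k\lambda_k=2t\langle\mathbf x,\mathbf u_k\rangle^2. \tag{8}$$

Thus $\sum_kh_k=0$, $\sum_k|h_kb_k|\le2td/\tau$, and $\eta^2\sum_k|h_k|\le2\eta^2\sqrt d\le2d/\tau$. Also

$$\Bigl|\sum_{k\in B}h_k\Bigr|\le\sum_{k\notin B}|h_k|\le Cd/\tau.$$

Lemma 3.4 gives

$$|E_{\rm bulk}|\le\frac{C_\gamma d}{\tau^2},\qquad |E_{\rm out}|\le\frac{td}{\sqrt n\,\sigma^2}\max_{k\notin B}\frac{\sqrt{2g(b_k)+C\gamma}}{|b_k|}. \tag{9}$$

**Theorem 4.1.** Take $\gamma=1/10$. If $\eta\le\gamma^{3/2}$, integrate (7) and (9) over $t$. Otherwise, use the post-processing bounds $1/\sigma$ and $\sqrt d/\sigma$. These equal $\eta^{-2}d/(n\sigma^3)$ and $\eta^{-1}d/(\sqrt n\sigma^2)$, respectively, so they suffice.

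**Theorem 4.2(i).** Here $\eta\to0$, so any fixed $\gamma$ is allowed. Since $\tau\le d$ eventually, the bulk terms are $O_\gamma(n^{-1/2})$ times the claimed rates.

Put $y=b_k^{-2}\ge\tau^2/d^2$. The maximum in (7) is at most $\kappa_{\rm edge}(\alpha)+C\sqrt\gamma+o(1)$. The maximum in (9) is at most $2\kappa_{\rm node}(\alpha)+C\sqrt\gamma+o(1)$. Integrate over $t$, let $n\to\infty$, and then let $\gamma\to0$.

**Theorem 4.2(ii).** Choose $\gamma$ with $1/\alpha<1-3\gamma$. Eventually every index lies in $B$, so $E_{\rm out}=0$. Since $d\le\tau$, the bulk bounds are $O(1/\tau^2)$ and $O(d/\tau^2)$, as required. ∎

## G Proof of the Lower Bounds in Theorem 4.2

**Part (i).** Let $y\in(0,1)$ attain the maximum defining the relevant constant $\kappa(\alpha)$. Put $b=y^{-1/2}$ and $N=d-1$. The hypotheses give $N\to\infty$, $\sqrt N=o(\tau)$ and $b\tau\le(1+o(1))N$.

*A base graph.* We need an $r$-regular graph on $N$ vertices with $r\sim b\tau$, all of whose other eigenvalues are $o(\tau)$ in absolute value. Form a set $\Sigma\subseteq\mathbb Z_N\setminus\{0\}$ by including each class $\{w,-w\}$ independently with probability $q=\min(1,b\tau/N)$. The eigenvalues of its Cayley graph are $\sum_{w\in\Sigma}\chi(w)$, where $\chi$ ranges over the characters of $\mathbb Z_N$.

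The mean is $q(N-1)$ for the trivial character and $-q$ for the others. Each eigenvalue is a sum of independent real terms bounded by $2$, with total variance $O(\tau)$. By Bernstein's inequality and a union bound, with positive probability all deviations are $O(\sqrt{\tau\log N}+\log N)=o(\tau)$. So the base graph exists.

*The edge pair.* Join two new vertices $v,w$ to every base vertex, and leave the remaining vertices isolated. The sensitive edge is $\{v,w\}$. All degrees are at most $d$.

Let $\mathbf x$ indicate the base vertices. On the invariant subspace spanned by $(\mathbf e_v+\mathbf e_w)/\sqrt2$ and $\mathbf x/\sqrt N$, the matrix $\mathbf A_t$ acts as

$$\begin{pmatrix}t&\sqrt{2N}\\ \sqrt{2N}&r\end{pmatrix}.$$

Its remaining eigenvalues are $-t$, zeros, and the nontrivial eigenvalues of the base graph. Thus $\lambda_1\sim b\tau$, and all other eigenvalues are $o(\tau)$. The first coordinate of the top unit eigenvector of the displayed matrix is $(1+o(1))\sqrt{2N}/r$. Its square is $h_1$, so

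$$h_1=(2+o(1))\,yd/\tau^2.$$

*The node pair.* Use one new vertex $v$, which is either isolated or joined to every base vertex. The corresponding $2\times2$ matrix has diagonal $(0,r)$ and off-diagonal entry $t\sqrt N$. Again $\lambda_1\sim b\tau$, and all other eigenvalues are $o(\tau)$. Moreover $\langle\mathbf x,\mathbf u_1\rangle^2\sim d$, so (8) gives

$$h_1=(2+o(1))\,t\sqrt y\,d/\tau.$$

*The test.* In either case, use the event $\{\lambda_{\max}>z\}$, with $z$ chosen so that $\pi(0)=1/2$. The claimed rate is bounded by assumption. The derivative bounds of Appendix F therefore keep $\pi(t)$ in a fixed compact subset of $(0,1)$.

The only index outside $B$ is $k=1$, and the bulk term is negligible by (7) or (9). Lemma 3.5 applies along every sequence of values of $t$, so it applies uniformly in $t$. Since $g(b)=1-y$,

$$\Psi(\pi(1))-\Psi(\pi(0))=(1+o(1))\,\frac{\sqrt{2(1-y)}}{2\sigma}\int_0^1h_1\,dt.$$

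For the edge pair, this is $(1+o(1))\,y\sqrt{2(1-y)}\;d/(n\sigma^3)$. For the node pair, it is $(1+o(1))\sqrt{y(1-y)/2}\;d/(\sqrt n\sigma^2)$. These match the upper bounds.

**Part (ii).** Compare the empty graph with a star having $\ell$ edges. Take $\ell=1$ for edge privacy and $\ell=d$ for node privacy.

The spectral statistic $\operatorname{tr}(\mathbf A+\sigma\mathbf W)^2/(2\sigma^2)$ is chi-squared with $M=n(n+1)/2$ degrees of freedom. Its noncentrality is zero for the empty graph, and $\nu=\ell/\sigma^2=o(n)$ for the star. The latter law is that of $\chi^2_{M+2K}$, where $K\sim\operatorname{Poisson}(\nu/2)$.

The difference $\Pr[\chi^2_{j+2}>M]-\Pr[\chi^2_j>M]$ is twice the density of $\chi^2_{j+2}$ at $M$. It is always positive. By Stirling's formula, it is at least $c/n$ for $M\le j\le M+2n$. Hence the probabilities that the statistic exceeds $M$ under the two graphs differ by at least

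$$\frac cn\,\mathbb E\min(K,n)\ge\frac cn\cdot\frac\nu2\Pr[K\le n-1]\ge\frac{c\,\ell}{4n\sigma^2}.$$

The last quantity tends to zero, and the probability under the empty graph tends to $1/2$. Since $\Psi$ is nondecreasing and $\Psi'\ge1$ on $(\beta,1-\beta)$, both lower bounds follow. ∎

## H Proof of Proposition 5.1

Let $q=1/(e^{\varepsilon_0}+1)<1/2$. Compare $K_{2,n-2}$ with the graph obtained by joining its two high-degree vertices.

After flipping, these two vertices have expected degree $(1-q)n+O(1)$, and all others have expected degree $qn+O(1)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ they are exactly the vertices of degree above $n/2$.

Consider the event that exactly two vertices have degree above $n/2$ and that they are adjacent. It is invariant under relabeling. Its probabilities under the two inputs are $q+o(1)$ and $1-q+o(1)$. Privacy forces

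$$1-q-o(1)\le e^{\varepsilon_n}(q+o(1))+\delta_n.$$

Since $(1-q)/q=e^{\varepsilon_0}$, the claim follows. ∎

## I Proof of Theorem 6.1

**Privacy.** Let the columns of $\mathbf Q$ be an orthonormal basis of $\mathbf 1^\perp$. Apart from one zero, the released spectrum is that of $\mathbf Q^\top\mathbf A\mathbf Q+\sigma\mathbf Q^\top\mathbf W\mathbf Q$. The matrix $\mathbf Q^\top\mathbf W\mathbf Q$ is GOE of dimension $n-1$. Lemmas 3.3 and 3.4 apply in that dimension with the same $\beta$, because the moment order used in (4) is at most $(n-1)^{1/100}$.

For every vertex $v$,

$$\|\mathbf H\mathbf A_t\mathbf H\mathbf e_v\|\le\sqrt d+d/\sqrt n\le2\sqrt d.$$

Also, every entry of $\mathbf H\mathbf A_t\mathbf H$ lies in $[-2,2]$, and its squared Frobenius norm is at most $nd$. For the projected path, (6) is therefore replaced by

$$\Bigl|\sum_kh_k\Bigr|=\frac2n\le\frac2\tau,\qquad \Bigl|\sum_kh_k\lambda_k\Bigr|\le4,\qquad \sum_k|h_k|\le2,\qquad \sum_k|h_k|\lambda_k^2\le8d.$$

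The proof of Theorem 4.1 now gives a privacy parameter of at most $C'(d\sqrt n/\tau^3+1/\tau^2)$, with an absolute constant $C'$. For our choice of $\tau$, this is at most $\mu_0$. Apply (1) with $\delta/2$ in place of $\delta$. The resulting first parameter is at most $\varepsilon$, and $\delta/2+(1+e)\beta\le\delta$.

**Recovery.** We follow the perturbation argument of Koskela et al. (2025, Theorem 6.1). We have $\Pr[\|\mathbf W\|_2>3\sqrt n]\le2e^{-n/4}$ (Davidson and Szarek, 2001). Outside this event, Weyl's inequality shows that each eigenvalue moves by at most $3\tau$. Each gap therefore moves by at most $6\tau$, and a gap that leads by more than $12\tau$ remains the largest. ∎
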